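# Bounded coherence tensor approximation: the thresholds of computation and localization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lim and Comon proved that a 3-tensor has a best rank-$r$ approximation once the coherences of its factors are bounded by $\mu_1\ge\mu_2\ge\mu_3$ with $r\mu_1\mu_2\mu_3<1$. We determine when it can be approximated efficiently. If $\mu_1(1+r\mu_2)$ is below an absolute constant, a randomized polynomial-time algorithm comes within an absolute constant factor of the optimum for every input. If $r\mu_1\mu_2$ is a positive power of $r$, approximation within any factor is NP-hard. The rank-one terms can nevertheless be located approximately in polynomial time, under arbitrary noise, as long as $\mu_1(1+r\mu_2^2)(1+r\mu_3^2)$ is small. For a common coherence $\mu$ the two thresholds are $r\asymp\mu^{-2}$ and $r\asymp\mu^{-5/2}$. Beyond the second, the data no longer determine the terms even approximately.

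**Résumé.** *Approximation tensorielle à cohérence bornée : seuils de calcul et de localisation.* Nous déterminons quand la meilleure approximation de rang $r$ à cohérence bornée peut être approchée en temps polynomial, et jusqu'où ses termes restent localisables.

## Version française abrégée

Pour une cohérence commune $\mu$, deux seuils apparaissent. Tant que $r\le c\mu^{-2}$, un algorithme polynomial atteint l'optimum à un facteur constant près, quelles que soient les données. Le problème devient NP-dur dès que l'exposant 2 est dépassé. Les sources restent approximativement localisables en temps polynomial jusqu'à $r\asymp\mu^{-5/2}$. Au-delà, deux configurations presque orthogonales peuvent produire les mêmes mesures.

## 1. Introduction

A tensor need not have a best low-rank approximation [3]. Lim and Comon [1, 2] proposed to repair this by bounding the coherence of the factors. In array processing this amounts to asking that the sources be separated. They obtained existence from a bound on the product of the three coherences, and uniqueness from Kruskal's theorem when the number of sources is of order $1/\mu$. Their broader suggestion was that coherence might make tensor problems tractable, as it does in compressed sensing.

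We take up two questions raised by this suggestion: (1) can the bounded coherence approximation be computed; (2) how many sources can be located from coherence alone? The answers are governed by two different quantities, and neither is the product of the coherences.

No assumption is made on the input tensor. The noise may be adversarial, the source amplitudes may differ by any ratio, and all three factor matrices may have linearly dependent columns. Section 4 locates the sources by semidefinite programming. Section 5 turns this into a constant-factor approximation algorithm. Section 6 gives the matching negative results. The polynomial running times have a very large exponent, so these are results about complexity and not yet practical methods.

## 2. The multiarray model

The signal recorded by $m$ translates of an array of $l$ sensors at $n$ instants is a tensor $A\in\mathbb C^{l\times m\times n}$. Each far-field narrowband source contributes a *decomposable* tensor, that is, one of rank at most one [1, 4].

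We write $\|\cdot\|$ for Euclidean and Frobenius norms and $\|\cdot\|_{\rm op}$ for the operator norm. Inner products are linear in the first argument. The *coherence* of unit vectors $u_1,\dots,u_r$ is $\max_{p\ne q}|\langle u_p,u_q\rangle|$. After permuting the modes we assume $1\ge\mu_1\ge\mu_2\ge\mu_3>0$.

**Definition 2.1.** A *list* is a finite family $\mathcal T=(T_p)$ of tensors. Its sum is $\Sigma\mathcal T$, and $\|\mathcal T\|^2=\sum_p\|T_p\|^2$. It is **admissible** if
$$T_p=\lambda_p\,u_p\otimes v_p\otimes w_p,\qquad \lambda_p\ge0,\quad p=1,\dots,r,$$
where $(u_p),(v_p),(w_p)$ are unit vectors of coherence at most $\mu_1,\mu_2,\mu_3$ respectively.

The problem posed in [1] is
$$\eta(A)=\inf\{\|A-\Sigma\mathcal T\| : \mathcal T\text{ admissible}\}.\tag{1}$$
The infimum is attained when $r\mu_1\mu_2\mu_3<1$ [1, Theorem 4.3]. Our two parameters are
$$\beta=\mu_1(1+r\mu_2),\qquad \gamma=\mu_1K_2K_3,\qquad\text{where }K_i=1+r\mu_i^2.$$

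*Polynomial time* means polynomial in $l,m,n,r$, the input length and $\log(1/\varepsilon)$, where $\varepsilon$ is a prescribed accuracy. As is customary, we describe algorithms as if Gaussian samples, singular value decompositions and bounded semidefinite programs were available exactly. Finite precision accounts for a term $\varepsilon\|A\|$ in the statements. The symbols $\lesssim$ and $O(\cdot)$ hide absolute constants.

## 3. Distance between decompositions

To compare two lists, pad each with any number of zeros and put
$$d(\mathcal S,\mathcal T)=\min_\pi\Bigl(\sum\nolimits_p\|S_{\pi(p)}-T_p\|^2\Bigr)^{1/2},$$
the minimum being over paddings and bijections. This satisfies the triangle inequality.

**Lemma 3.1.** *Let $\Delta=\|\lambda\,u\otimes v\otimes w-\sigma\,x\otimes y\otimes z\|$, with unit vectors and $\lambda,\sigma\ge0$. Then $|\lambda-\sigma|\le\Delta$. After multiplying $u,v,w$ by suitable phases with product one,*
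$$\max(\lambda,\sigma)\max(\|u-x\|,\|v-y\|,\|w-z\|)\le2\Delta.$$

*Proof.* Call the two unit tensors $a,b$. The triangle inequality gives $|\lambda-\sigma|\le\Delta$ and $\max(\lambda,\sigma)\|a-b\|\le2\Delta$. Let $\phi\in[-\pi,\pi]$ be the argument of $\langle a,b\rangle$, with $\phi=0$ if this vanishes. Choose the phases so that the three inner products have argument $\phi/3$. Each then has real part at least $|\langle a,b\rangle|\cos(\phi/3)\ge\operatorname{Re}\langle a,b\rangle$. ∎

**Lemma 3.2.** *From any list $\mathcal L$ one can compute in polynomial time a list $\mathcal L'$ of $r$ decomposable tensors such that $d(\mathcal L',\mathcal T)\lesssim d(\mathcal L,\mathcal T)$ for every admissible $\mathcal T$. If $l,m,n\ge r$, then $\mathcal L'$ can be taken admissible.*

*Proof.* Project each member on its leading singular vector in each mode [18]. This moves it by at most $\sqrt3$ times its distance to the decomposable tensors. Next keep the $r$ largest members. At most $r$ members were matched to nonzero terms, so this at most doubles the distance to $\mathcal T$. This proves the first claim.

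Write the result as $(\sigma_px_p\otimes y_p\otimes z_p)_{p\le r}$. Requiring a bijection without padding costs a factor of at most $\sqrt2$. By Lemma 3.1, it suffices to replace $(x_p)$ by unit vectors $(x'_p)$ of coherence at most $\mu_1$ that minimize $\sum\sigma_p^2\|x_p'-x_p\|^2$, and likewise in the other modes.

Let $B$ have columns $\sigma_p^2x_p$. Maximize $\operatorname{Re}\operatorname{tr}(B^*X')$ subject to $H-X'^*X'$ being positive semidefinite, $H_{pp}=1$, and $|H_{pq}|\le\mu_1$ for $p\ne q$. This is a semidefinite program. For fixed $H$ we have $X'=QH^{1/2}$ with $Q$ a contraction, and the polar factor of $BH^{1/2}$ is an optimal $Q$. Since $l\ge r$, it can be chosen to be an isometry. Then $X'^*X'=H$, so the relaxation is exact. ∎

## 4. Localization

Decomposition with more terms than dimensions has been studied for random factors [11, 12, 15], and for incoherent factors subject to further spectral conditions [10, 14]. The following needs only coherence, and its constant does not depend on the spread of the amplitudes.

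**Theorem 4.1.** *There is a randomized polynomial-time algorithm that, given $A,r,\mu_1,\mu_2,\mu_3$, returns a list $\mathcal L$ of $r$ decomposable tensors with the following property. For each admissible $\mathcal T$, with probability at least $1-\varepsilon$,*
$$d(\mathcal L,\mathcal T)\lesssim\|A-\Sigma\mathcal T\|+\gamma^{1/6}\|\mathcal T\|+\varepsilon\|A\|.$$

For $\mu_i=n^{-1/2}$ this is informative up to $r$ of order $n^{5/4}$.

Sum-of-squares certificates based on the Cauchy–Schwarz inequality appear in [11], and the Gaussian rounding below is adapted from [12] (see also [13]). We add an inequality valid for all admissible factors and a layered relaxation that treats all amplitudes at once.

Put $\delta=\gamma^{1/3}$. We may assume that $\delta$ is below a small absolute constant, since otherwise the zero list will do. Fix $\mathcal T$, with weight vector $\lambda$.

### 4.1. A polynomial inequality

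Coherence does not prevent $V=[v_1,\dots,v_r]$ from having a few large singular values, so we remove these in the analysis. Split $v_p=v_p'+v_p''$, where $v_p'$ is the projection on the eigenspaces of $VV^*$ with eigenvalue at most $K_2/\delta$. We have
$$\sum\nolimits_q|\langle v_p',v_q'\rangle|^2+\sum\nolimits_q|\langle v_p'',v_q''\rangle|^2=v_p^*VV^*v_p\le K_2,$$
and hence $\|v_p''\|^2\le\delta$. Split $w_p$ in the same way, using $K_3$.

Consider $(u_p\otimes v_p\otimes w_p)_p$, or any variant of this family with primes on $v$ and $w$. By Cauchy–Schwarz, the off-diagonal absolute row sums of its Gram matrix are at most $\mu_1\sqrt{K_2K_3}\le\delta$. Thus $a_p=u_p\otimes v_p'\otimes w_p'$ satisfies
$$1-2\delta\le\|a_p\|^2\le1,\qquad\sum\nolimits_{q\ne p}|\langle a_p,a_q\rangle|\le\delta.\tag{2}$$
The families $(u_p\otimes v_p''\otimes w_p)$ and $(u_p\otimes v_p'\otimes w_p'')$ have Gram matrices of operator norm at most $2\delta$. Therefore
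$$\Bigl\|\Sigma\mathcal T-\sum\lambda_pa_p\Bigr\|+d\bigl(\mathcal T,(\lambda_pa_p)\bigr)\lesssim\sqrt\delta\,\|\lambda\|.\tag{3}$$

For the rest of this section, regard $\mathbb C^{l\times m\times n}$ as $\mathbb R^D$, with $D=2lmn$ and $(\cdot,\cdot)=\operatorname{Re}\langle\cdot,\cdot\rangle$. Tensor powers of its elements are taken over $\mathbb R$.

Let $x,y,z$ be vector variables and $a=x\otimes y\otimes z$. For real polynomials in their real and imaginary parts, write $f\preceq g$ if $g-f$ is a sum of terms of degree at most $d_0$, each a square times a product of some of
$$1-\|x\|^2,\qquad1-\|y\|^2,\qquad1-\|z\|^2.$$
Here $d_0$ is an absolute constant, large enough for the bounded number of multiplications below. Put
$$t_p=(a,a_p),\qquad\kappa=17+21\delta.$$

**Lemma 4.2.** *For every $I\subseteq\{1,\dots,r\}$, we have $\sum_{p\in I}(18t_p-t_p^3)\preceq\kappa$.*

*Proof.* All sums run over $I$. Let $g_p=\langle y,v_p'\rangle$, $h_p=\langle z,w_p'\rangle$ and $s_p=|g_ph_p|^2$. Then
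$$|g_p|^2,|h_p|^2\preceq1,\qquad t_p^2\preceq s_p\preceq1,\qquad t_p\preceq1,$$
$$\sum|g_p|^2\preceq K_2/\delta,\qquad\sum|h_p|^2\preceq K_3/\delta.$$
Note that $\mu_1K_2K_3/\delta^2=\delta$.

If $e_p$ are unit vectors of coherence at most $\mu_1$ and $b_p,c_p$ are complex polynomials, then
$$\Bigl\|\sum b_pc_pe_p\Bigr\|^2\preceq\sum|b_pc_p|^2+\mu_1\sum|b_p|^2\sum|c_q|^2.\tag{4}$$
Indeed, for $p\ne q$ the real part of the $(p,q)$ term is $\preceq\frac12\mu_1(|b_pc_q|^2+|b_qc_p|^2)$.

Let $k=\sum g_p|h_p|^2v_p'$, so that $\langle y,k\rangle=\sum s_p$. The vector $k$ is an orthogonal projection of $\sum g_p|h_p|^2v_p$. Apply (4) with $b_p=g_ph_p$ and $c_p=\bar h_p$ to get
$$2\sum s_p\preceq1+\|k\|^2\preceq1+\sum s_p|h_p|^2+\delta.$$
With $F=1+\delta-\sum s_p$, this reads $\sum s_p(1-|h_p|^2)\preceq F$. The same holds with $g_p$ in place of $h_p$. Since $1-s_p\preceq(1-|g_p|^2)+(1-|h_p|^2)$, we obtain
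$$0\preceq F,\qquad\sum s_p(1-s_p)\preceq2F.$$

Now let $k=\sum(6-s_p)\bar g_p\bar h_pu_p$. Apply (4) with $b_p=(6-s_p)\bar g_p$ and $c_p=\bar h_p$, and use $(6-s_p)^2\preceq25+11(1-s_p)$:
$$10\sum(6-s_p)t_p=10\operatorname{Re}\langle x,k\rangle\preceq25+\|k\|^2\preceq25+25\sum s_p+22F+36\delta\preceq50+61\delta.$$
Finally, the identity
$$t^3-3ts+2s=(s-t^2)(1-t)(2-t)+(1-s)t^2+t^2(1-t)^2$$
gives $18t_p-t_p^3\preceq3(6-s_p)t_p+2s_p$. Summing gives the bound $17+20.3\delta$. ∎

### 4.2. The relaxation

A *pseudo-measure* is a linear functional $\nu$ on polynomials of degree at most $d_0$ with $\nu(f)\ge0$ whenever $0\preceq f$. Its moments are $M_i(\nu)=\nu(a^{\otimes i})$. Evaluation at $(u_p,v_p',w_p')$ is a pseudo-measure, denoted $\mathrm{ev}_p$.

The unknowns of our program are pseudo-measures $\nu_1,\dots,\nu_r$ and numbers $\tau_1,\dots,\tau_r,\rho\ge0$. Write $\nu=\sum\nu_j$ and $\sigma_i=\sum_{j\ge i}\tau_j$. The program is
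$$\begin{aligned}
\text{minimize}\quad&\rho^2-2(A,M_1(\nu))+\|A\|^2\\
\text{subject to}\quad&\nu_j(1)\le j\tau_j,\qquad 18(M_1(\nu_j),a)-(M_3(\nu_j),a^{\otimes3})\preceq\kappa\tau_j\quad(1\le j\le r),\\
&\|\sigma\|,\ \|M_1(\nu)\|,\ \|M_2(\nu)\|\le\rho.
\end{aligned}\tag{5}$$
This is a semidefinite program of polynomial size. It may be restricted to $\rho\le2\|A\|$, by comparison with the zero solution. The layer $\nu_j$ stands for the $j$ strongest sources.

**Lemma 4.3.** *Let $\lambda\in[0,\infty)^r$ and $\zeta\ge\|A-\sum\lambda_pa_p\|+\sqrt\delta\|\lambda\|$. Solve (5), possibly with the $\nu_j$ confined to a convex cone containing every $\mathrm{ev}_p$ with $\lambda_p>0$. Then*
$$\rho^2+\|\lambda\|^2-2\sum\lambda_p\nu(t_p^3)\lesssim\zeta^2,\tag{6}$$
$$\sum\bigl(\nu(t_p^2)-\lambda_p\bigr)^2+2\sum\lambda_p\,\nu\bigl(t_p^2(1-t_p)\bigr)\lesssim\zeta^2.\tag{7}$$

*Proof.* Order the weights decreasingly, put $\lambda_{r+1}=0$, and let $T'=\sum\lambda_pa_p$. By Lemma 4.2 and (2), the choice
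$$\tau_j=\lambda_j-\lambda_{j+1},\qquad\nu_j=\tau_j\sum\nolimits_{p\le j}\mathrm{ev}_p,\qquad\rho^2=(1+\delta)\|\lambda\|^2$$
is feasible and has value $O(\zeta^2)$.

The objective is the sum of the nonnegative terms $\|A-M_1\|^2$ and $\rho^2-\|M_1\|^2$. At the optimum we therefore have $\|T'-M_1\|\lesssim\zeta$ and $\delta\rho^2\lesssim\zeta^2$. Since $\|T'\|^2\ge(1-3\delta)\|\lambda\|^2$, also
$$\rho^2+\|\lambda\|^2-2\sum\lambda_p\nu(t_p)\lesssim\zeta^2.\tag{8}$$

Consider $\nu_j\bigl(\sum_{p\le k}(18t_p-t_p^3)\bigr)$. It is at most $\kappa j\tau_j$ by Lemma 4.2. It is also at most $\kappa k\tau_j$, by evaluating the polynomial constraint of (5) at $a_1,\dots,a_k$. Multiply the smaller bound by $\lambda_k-\lambda_{k+1}$ and sum over $j,k$:
$$\sum_p\lambda_p\nu(18t_p-t_p^3)\le\kappa\sum_{j,k}\min(j,k)\,\tau_j(\lambda_k-\lambda_{k+1})=\kappa\sum_i\sigma_i\lambda_i\le\frac\kappa2(\rho^2+\|\lambda\|^2).$$
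Adding twice this inequality to 18 times (8) gives (6).

By (2), the Gram matrix of $(a_p^{\otimes2})$ has operator norm at most $1+\delta$. So $\sum\nu(t_p^2)^2\le(1+\delta)\rho^2$, and (7) follows from (6). ∎

### 4.3. Rounding

*Proof of Theorem 4.1.* Let $\zeta=\|A-\sum\lambda_pa_p\|+\sqrt\delta\|\lambda\|$. By (3) and Lemma 3.2, it suffices to find a list within $O(\zeta)$ of $(\lambda_pa_p)$. Put $\alpha=1/21$ and $\alpha_0=\alpha^2/6$.

*Step 1: candidates.* Solve (5). Call $p$ *good* if
$$\lambda_p>0,\qquad\nu(t_p^2)\ge\lambda_p/2,\qquad\nu(t_p^2(1-t_p))\le\alpha_0\lambda_p/2.$$
By (7), the other indices satisfy $\sum\lambda_p^2\lesssim\zeta^2$.

Take a basis $f_1,\dots,f_k$, $k\le D$, of the linear forms in $a$ modulo null forms, orthonormal for $(f,f')\mapsto\nu(ff')$. For $g\in\mathbb R^D$ define the symmetric matrix
$$G(g)=\sum\nolimits_ig_iG_i=\bigl[\nu\bigl((g,a)f_jf_{j'}\bigr)\bigr]_{j,j'}.$$
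For $f=\sum c_jf_j$, Bessel's inequality gives $\sum_i\|G_ic\|^2\le\nu(\|a\|^2f^2)\le\|c\|^2$. Hence $\|\sum G_i^2\|_{\rm op}\le1$. For good $p$, testing on $f=t_p$ shows that $G(a_p)$ has an eigenvalue at least $1-\alpha_0$.

Draw a standard Gaussian $g$. Let $c$ be a unit eigenvector of $G(g)$ for its largest eigenvalue, and record the candidate $b=(c^\top G_ic)_i$. It satisfies $\|b\|\le1$.

The matrix Gaussian inequality [19, Theorem 4.1.1] states that $\mathbb E\|G(g)\|_{\rm op}\le(2\|\sum G_i^2\|_{\rm op}\log2k)^{1/2}$. This is at most $L=\sqrt{2\log2D}$. For good $p$, write $g=\xi a_p/\|a_p\|+g'$ with $g'\perp a_p$. By Jensen's and Markov's inequalities, $\|G(g')\|_{\rm op}\le2L$ with probability at least $1/2$. Independently, $\xi\ge2L/\alpha_0$ with probability at least $D^{-O(1)}$.

When both events occur, $(b,a_p)=c^\top G(a_p)c\ge1-3\alpha_0$, so $\|b-a_p\|\le\alpha$. After $D^{O(1)}\log(r/\varepsilon)$ trials we have a set $\mathcal B$ that, with probability at least $1-\varepsilon$, contains a point within $\alpha$ of every good $a_p$.

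*Step 2: a second solution.* Solve (5) again, now requiring $\nu_j=\sum_{b\in\mathcal B}\nu_j^b$ for pseudo-measures $\nu_j^b$ such that
$$\nu_j^b\bigl(f^2(\alpha^2-\|a-b\|^2)\bigr)\ge0\quad\text{for all linear forms }f\text{ in }a.$$
Set $\lambda_p=0$ for the indices that are not good. This changes the target list and its sum by $O(\zeta)$. Lemma 4.3 now applies, so (6) and (7) hold for the new weights and the new solution.

Let $\nu^b=\sum_j\nu_j^b$. For $B\subseteq\mathcal B$ put $Q(B)=\sum_{b\in B}M_2(\nu^b)$. These matrices are positive semidefinite, so $\|Q(B)\|^2$ is monotone in $B$ and superadditive on disjoint sets.

Define the *core* $C_p=\{b:\|b-a_p\|\le2\alpha\}$. The cores are disjoint, since $\|a_p-a_q\|\ge1$. Let $J$ be the set of candidates in no core. We have
$$\|b-a_p\|^2\preceq2\|a-b\|^2+4(1-t_p).$$
Multiplying by $t_p^2$ shows that $\nu^b(t_p^2)\le2\alpha^{-2}\nu^b(t_p^2(1-t_p))$ for $b\notin C_p$. With (6), (7) and $\nu(t_p^2)\ge\nu(t_p^3)$, this yields
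$$\sum_p\|Q(C_p)-\lambda_pa_p^{\otimes2}\|^2+\|Q(J)\|^2\le\rho^2+\|\lambda\|^2-2\sum_p\lambda_p\sum_{b\in C_p}\nu^b(t_p^2)\lesssim\zeta^2.\tag{9}$$

*Step 3: clustering.* Among the remaining candidates, choose a centre that maximizes $\|Q(B)\|$, where $B$ is the set of remaining candidates within $4\alpha$ of it. Remove, as one cluster, all remaining candidates within $8\alpha$ of the centre. Repeat until none is left. Since $20\alpha<1$, a cluster meets at most one core.

Suppose $C_p$ is split between clusters, and consider the first cluster that meets it. The corresponding $B$ misses $C_p$, for otherwise the cluster would contain $C_p$. Thus $B\subseteq J$. Moreover $\|Q(C_p)\|\le\|Q(B)\|$, since any point of $C_p$ could have been chosen as centre. Different split cores give disjoint sets $B$, so
$$\sum_{C_p\text{ split}}\|Q(C_p)\|^2\le\|Q(J)\|^2.$$
Match each nonempty unsplit core to its cluster, and everything else to zero. By (9) and superadditivity, this matches $(Q(K))_K$, indexed by the clusters, to $(\lambda_pa_p^{\otimes2})_p$ at cost $O(\zeta)$.

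For a cluster $K$ with centre $b$, let $X_K$ be the vector of length $\|Q(K)\|$ in the direction of $Q(K)b$, or zero if $Q(K)b=0$. If $K$ is matched to $p$, then $\|b-a_p\|\le10\alpha$ and so $(b,a_p)\ge1/3$. It follows that
$$\|X_K-\lambda_pa_p\|\lesssim\|Q(K)-\lambda_pa_p^{\otimes2}\|+\delta\lambda_p.$$
For the other clusters, $\|X_K\|\le\|Q(K)\|$. So $(X_K)$ is the required list. ∎

## 5. Approximation

A constant-factor algorithm for (1) must be exact on noiseless data, and its error must stay proportional to the noise at every noise level. In compressed sensing this is called instance optimality [16].

For unconstrained tensors, relative error is available with rank of order $r^2$, or in time exponential in $r$ [6]. Simultaneous diagonalization requires two factor matrices of full column rank, and its analysis in [7] requires inverse-polynomial noise. For exact data, Sivan [9] decomposes any tensor satisfying the uniqueness condition of Lovitz and Petrov [8]. By the Welch bound, that condition holds for a common coherence $\mu$ when $r\mu^2$ is small. The next theorem covers this range for arbitrary data.

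**Theorem 5.1.** *There is an absolute constant $c>0$ and a randomized polynomial-time algorithm with the following property. If $\beta\le c$, it returns for any $A$ a list $\mathcal L$ of $r$ decomposable tensors such that, for each admissible $\mathcal T$, with probability at least $1-\varepsilon$,*
$$\|A-\Sigma\mathcal L\|+d(\mathcal L,\mathcal T)\lesssim\|A-\Sigma\mathcal T\|+\varepsilon\|A\|.$$
*In particular $\|A-\Sigma\mathcal L\|\lesssim\eta(A)+\varepsilon\|A\|$. If $l,m,n\ge r$, then $\mathcal L$ is itself admissible.*

We may assume $l,m,n\ge r$. Otherwise pad $A$ with zeros and delete the extra coordinates at the end, which increases neither error.

Let $\theta$ be a small absolute constant, fixed below, and assume $\beta\le\theta^9$. Implied constants do not depend on $\theta$. We repeatedly use
$$\Bigl\|\sum f_p\otimes g_p\Bigr\|^2\le\|\operatorname{Gram}(g_p)\|_{\rm op}\sum\|f_p\|^2.\tag{10}$$
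Brackets denote contraction, as in $(u\otimes v\otimes w)[\cdot,y,\cdot]=\langle v,y\rangle\,u\otimes w$.

**Lemma 5.2.** *Let $\mathcal T$ and $\mathcal S=(\sigma_px_p\otimes y_p\otimes z_p)$ be admissible. Then $\|\Sigma\mathcal T-\Sigma\mathcal S\|\lesssim d(\mathcal S,\mathcal T)$. Moreover, $\mathcal T$ can be ordered so that $\sum\|T_p-S_p\|^2\le20\,d(\mathcal S,\mathcal T)^2$ and so that $|\langle u_p,x_j\rangle|\ge0.9$ implies $p=j$.*

*Proof.* Since $\mu_1$ is small, the pairs with $|\langle u_p,x_j\rangle|\ge0.9$ form a partial matching. Extend it to a bijection.

In an optimal matching, any pair outside this partial matching has squared distance at least one tenth of the sum of its squared norms. Rematching the terms of those pairs costs at most twice that sum. This gives the factor 20.

With the phases of Lemma 3.1, write
$$T_p-S_p=(\lambda_pu_p-\sigma_px_p)\otimes v_p\otimes w_p+x_p\otimes\sigma_p(v_p-y_p)\otimes w_p+x_p\otimes y_p\otimes\sigma_p(w_p-z_p).$$
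Sum over $p$ and apply (10). The three Gram matrices have operator norm at most $1+r\mu_1\mu_2\le2$. ∎

For $W=[w_1,\dots,w_r]$, let $\tilde w_p$ denote the orthonormal columns of a polar factor, so that $W=\tilde W(W^*W)^{1/2}$.

**Lemma 5.3.** *Let $(u_p)$ and $(w_p)$ be families of $r$ unit vectors of coherence at most $\mu_1$ and $\mu_2$, and let $M=\sum c_pu_p\otimes w_p$.*

1. *$\|w_p-\tilde w_p\|^2\le\beta$, and the Gram matrix of $(u_p\otimes(w_p-\tilde w_p))$ has operator norm at most $2\beta$.*
2. *$\bigl|\|M\|^2-\|c\|^2\bigr|\le\beta\|c\|^2$ and $\|M\|_{\rm op}\le\|c\|_\infty+3\sqrt\beta\|c\|$.*
3. *If $c_j=0$, then $M[u_j,\cdot]$ and $M[\cdot,w_j]$ have norm at most $\sqrt\beta\|c\|$.*

*Proof.* (1) With $G=W^*W$, the vectors $w_p-\tilde w_p$ have Gram matrix $(G^{1/2}-I)^2$. Since $(\sqrt t-1)^2\le\min\{(t-1)^2,|t-1|\}$, its diagonal entries are at most $r\mu_2^2\le\beta$ and its Frobenius norm is at most $r\mu_2$. Tensoring with $u_p$ multiplies the off-diagonal entries by numbers of modulus at most $\mu_1$.

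(2) The first claim is Gershgorin's theorem. Replacing $w_p$ by $\tilde w_p$ changes $M$ by at most $\sqrt{2\beta}\|c\|$. The squared operator norm then becomes $\|\operatorname{Gram}(c_pu_p)\|_{\rm op}\le\|c\|_\infty^2+\mu_1\|c\|^2$.

(3) The squared norms are at most $\mu_1^2(1+r\mu_2)\|c\|^2$ and $\mu_2^2(1+r\mu_1)\|c\|^2$. ∎

The algorithm alternates identification and pruning, as CoSaMP does for finite dictionaries [17]. Terms that already fit the data are corrected by a rank-one cross approximation [20]. The others are discarded and found again by Theorem 4.1.

**Lemma 5.4.** *Given $A$ and an admissible $\mathcal S$, one can compute in randomized polynomial time an admissible $\mathcal S^+$ such that, for each admissible $\mathcal T$, with probability at least $1-\varepsilon$,*
$$d(\mathcal S^+,\mathcal T)\lesssim\sqrt\theta\,d(\mathcal S,\mathcal T)+\theta^{-1}\|A-\Sigma\mathcal T\|+\varepsilon\|A\|.$$

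*Proof.* Let $R=A-\Sigma\mathcal S$ and $R_j=R+S_j$. Let $P$ be the set of $j$ with
$$\|R[\cdot,\tilde y_j,\cdot]\|+\|R[\cdot,\cdot,\tilde z_j]\|<\theta\sigma_j.$$
For $j\in P$ define
$$\Phi_j(X)=\frac{X[\cdot,\tilde y_j,\tilde z_j]\otimes X[x_j,\cdot,\tilde z_j]\otimes X[x_j,\tilde y_j,\cdot]}{X[x_j,\tilde y_j,\tilde z_j]^2}.$$
Apply Lemma 3.2 to $(\Phi_j(R_j))_{j\in P}$ to get an admissible $\mathcal L_1$. Apply Theorem 4.1 to $A-\Sigma\mathcal L_1$ to get $\mathcal L_2$. Let $\mathcal S^+$ be the result of Lemma 3.2 on the union of $\mathcal L_1$ and $\mathcal L_2$.

For the analysis, put $E=A-\Sigma\mathcal T$ and $\Delta=d(\mathcal S,\mathcal T)$. Order $\mathcal T$ by Lemma 5.2 and choose its phases by Lemma 3.1.

*Step 1: the slices.* Set $h_p=\lambda_pv_p-\sigma_py_p$ and $b_p=y_p-\tilde y_p$, and let
$$D_p=\sigma_p(u_p-x_p)\otimes b_p\otimes w_p+x_p\otimes b_p\otimes\sigma_p(w_p-z_p).$$
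For $p\ne j$ we have $\langle y_p,\tilde y_j\rangle=\langle b_p,\tilde y_j\rangle$. Contracting $R_j=T_j+E+\sum_{p\ne j}(T_p-S_p)$ therefore gives
$$R_j[\cdot,\tilde y_j,\cdot]=T_j[\cdot,\tilde y_j,\cdot]+M_j+F_j,\tag{11}$$
where
$$M_j=\sum_{p\ne j}\langle h_p,\tilde y_j\rangle\,u_p\otimes w_p,\qquad F_j=\Bigl(E+\sum_pD_p-D_j\Bigr)[\cdot,\tilde y_j,\cdot].$$
By (10) and Lemma 5.3(1), both $\|\sum D_p\|^2$ and $\sum\|D_p\|^2$ are $O(\beta\Delta^2)$. The $\tilde y_j$ are orthonormal, so
$$\sum\|M_j\|^2\lesssim\Delta^2,\qquad\sum\|F_j\|^2\lesssim\|E\|^2+\beta\Delta^2.\tag{12}$$
Contracting with $\tilde z_j$ instead gives matrices $M_j',F_j'$ with the same bounds.

Let $P_1$ consist of the $j\in P$ with $\|F_j\|+\|F_j'\|\le\theta\sigma_j$. By (12), Bessel's inequality and $\|R\|\lesssim\Delta+\|E\|$,
$$\sum_{j\in P\setminus P_1}\sigma_j^2\lesssim\frac{\|E\|^2+\beta\Delta^2}{\theta^2},\qquad\sum_{j\notin P_1}(\sigma_j^2+\lambda_j^2)\lesssim\frac{\|E\|^2+\Delta^2}{\theta^2}.\tag{13}$$

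*Step 2: the retained terms.* For $j\in P$, the four contractions in $\Phi_j(R_j)$ are within $O(\theta\sigma_j)$ of $\sigma_jx_j$, $\sigma_jy_j$, $\sigma_jz_j$ and $\sigma_j$. In such a neighbourhood, $\Phi_j$ has norm $O(\sigma_j)$ and is an $O(1)$-Lipschitz function of the four contractions.

Let $j\in P_1$. By (11), the matrix $T_j[\cdot,\tilde y_j,\cdot]+M_j=\sum_pc_pu_p\otimes w_p$ is within $O(\theta\sigma_j)$ of $\sigma_jx_j\otimes z_j$. By Lemma 5.3(2), both $\|c\|$ and $\|c\|_\infty$ equal $(1+O(\theta))\sigma_j$. So a single term $c_pu_p\otimes w_p$ is within $O(\sqrt\theta\sigma_j)$ of $\sigma_jx_j\otimes z_j$. Our ordering forces $p=j$.

Consequently $\|M_j\|\lesssim\sqrt\theta\sigma_j$, and $u_j,w_j$ are within $O(\sqrt\theta)$ of $x_j,\tilde z_j$ up to phases. Lemma 5.3(3) now gives
$$\|M_j[x_j,\cdot]\|+\|M_j[\cdot,\tilde z_j]\|\lesssim\sqrt\theta\|M_j\|.$$
The same argument applies to the other slice. Thus the four contractions of $R_j$ and of $T_j$ differ by $O(e_j)$, where
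$$e_j=\|F_j\|+\|F_j'\|+\sqrt\theta\,(\|M_j\|+\|M_j'\|)\lesssim\theta\sigma_j.$$
Since $T_j$ is decomposable, $\Phi_j(T_j)=T_j$. Hence $\|\Phi_j(R_j)-T_j\|\lesssim e_j$.

*Step 3: the remaining terms.* Split $\mathcal T$ into $\mathcal T_1$, indexed by $P_1$, and the remainder $\mathcal T_2$. Both are admissible once the missing weights are set to zero. Put $\omega=\sqrt\theta\Delta+\|E\|/\theta$.

By Step 2, (12) and (13), we have $d(\mathcal L_1,\mathcal T_1)\lesssim\omega$. Lemma 5.2 then gives $\|A-\Sigma\mathcal L_1-\Sigma\mathcal T_2\|\lesssim\omega$. Also $\gamma\le4\beta\le4\theta^9$, so (13) gives $\gamma^{1/6}\|\mathcal T_2\|\lesssim\omega$. Theorem 4.1 yields $d(\mathcal L_2,\mathcal T_2)\lesssim\omega$ up to the accuracy term, and Lemma 3.2 finishes the proof. ∎

*Proof of Theorem 5.1.* Fix $\theta$ so small that the coefficient of $d(\mathcal S,\mathcal T)$ in Lemma 5.4 is at most $1/2$, and take $c=\theta^9$. Start from zero weights, at distance $\|\mathcal T\|\le2\|\Sigma\mathcal T\|\le2\|A\|+2\|A-\Sigma\mathcal T\|$ from $\mathcal T$. Apply the lemma $O(\log(2/\varepsilon))$ times, dividing the failure probability among the rounds. This gives the bound on $d(\mathcal L,\mathcal T)$. The bound on the residual follows from Lemma 5.2. ∎

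## 6. Sharpness

We begin with two obstructions that apply to every method, whatever its running time.

**Example 6.1.** Let $(e_i)$ and $(f_i)$ be the standard and Fourier bases of $\mathbb C^k$. The identity $\sum e_i\otimes e_i-\sum f_i\otimes\bar f_i=0$ has the form $\sum u_p\otimes v_p=0$, with $r=2k$ and both coherences equal to $k^{-1/2}$. If $w_0,\dots,w_r$ are orthonormal, then
$$\sum u_p\otimes v_p\otimes w_p=\sum u_p\otimes v_p\otimes(w_p+\sqrt{\mu_3}\,w_0).$$
After normalization both lists are admissible. So exact uniqueness fails at $r\mu_1\mu_2=2$, however small $\mu_3$ is. In particular, each $1/\mu$ in [1, Theorem 5.6] should be read as $\min(r,1/\mu)$, and a small product of coherences does not by itself give uniqueness.

In this example the two lists are close. In the next they are nearly orthogonal.

**Theorem 6.2.** *Let $q$ be an odd prime, $\mu_1=\mu_2=\mu_3=q^{-2}$ and $r=(q+1)q^4$, so that $\gamma=(1+2/q)^2$. There are admissible lists $\mathcal T,\mathcal T'$ with unit weights and the same sum, such that $|\langle T_p,T_j'\rangle|\le q^{-3}$ for all $p,j$.*

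*Proof.* Index coordinates by $\mathbb G=\mathbb F_q^2\otimes\mathbb F_q^2$. For a two-dimensional subspace $H$, a coset representative $c$ and a character $\chi$ of $H$, put
$$\psi_{c,\chi}=q^{-1}\sum_{h\in H}\chi(h)e_{c+h}.$$
These vectors form an orthonormal basis. The map $\chi\mapsto\chi^{-2}$ is a bijection, and orthogonality of characters gives
$$\sum_{c,\chi}\psi_{c,\chi}\otimes\psi_{c,\chi}\otimes\psi_{c,\chi^{-2}}=\frac1q\sum_{g,h\in\mathbb G}1_H(h)\,e_{g+h}\otimes e_{g-h}\otimes e_g.\tag{14}$$

Let $\mathcal T$ collect these terms for the $q+1$ subspaces $\ell\otimes\mathbb F_q^2$, where $\ell$ runs over the lines through the origin. Let $\mathcal T'$ do the same for the subspaces $\mathbb F_q^2\otimes\ell$. Each family covers every rank-one element of $\mathbb G$ once, covers zero $q+1$ times, and covers nothing else. By (14), the sums agree.

Two subspaces of the same family are complementary. Their cosets meet in one point, so the corresponding vectors have inner product of modulus $q^{-2}$. Cosets from different families meet in at most $q$ points, which gives at most $q^{-1}$ in each mode. ∎

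We turn to computation. Adjoining rank-one slices to encode a rank minimization problem is the device used by Håstad [5]. Here the slices must also be chosen so that the unknown solution is incoherent.

**Theorem 6.3.** *Fix rationals $0\le a_1\le a_2\le a_3$ with $a_1+a_2<1$, and let $\mu_i=r^{-a_i}$. Given $r$ and a rational tensor $A$ with $l,m,n\ge r$, it is NP-hard to distinguish between the following cases:*

1. *$A$ is the sum of an admissible list;*
2. *$\operatorname{rank}(A)>r$.*

*If $a_1+a_2+a_3>1$, one may also require $\eta(A)\ge r^{-C}\|A\|$ in the second case, with $C$ depending only on the $a_i$.*

*Proof.* In this proof, constants may depend on the $a_i$. We start from a graph with $N$ vertices and nonempty edge set $\mathcal E$, and an integer $b$ with $|b|\le N^2$. The question is whether some $s\in\{\pm1\}^N$ satisfies $\sum_{ij\in\mathcal E}s_is_j=b$. This is NP-hard, since trying all $b$ solves Max-Cut [22]. We may assume that $N$ is large.

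Let $\mathcal M$ be the affine space of symmetric matrices with unit diagonal and $\sum_{ij\in\mathcal E}M_{ij}=b$. Write $J_{ij}=e_ie_j^\top+e_je_i^\top$ and fix an edge $f$. Then
$$\mathcal M=B_0+\operatorname{span}(B_1,\dots,B_k),\qquad k\le N^2.$$
Here $B_0=I+bJ_f$, and the $B_t$ are the $J_{ij}$ for non-edges and the $J_{ij}-J_f$ for edges other than $f$. For $t\ge1$, the matrix $B_t$ is supported on $I_t\times I_t$ for some four-element set $I_t$.

*Step 1: a set with small Fourier coefficients.* Choose a rational $\rho$ with $2a_1<\rho<\min(1,2-2a_2)$. Let $Q=2^h\asymp N^K$ for a large constant $K$, and put $q=2^{\lceil\rho h\rceil}$ and $e=\lceil1/\rho\rceil$. Let $\mathcal A\subset\mathbb F_2^h$ consist of the first $h$ bits of
$$(x,x^3,\dots,x^{2e-1}),\qquad x\in\mathbb F_q.$$
Weil's bound [21, Theorem 5.38] states that $|\sum_x(-1)^{\operatorname{Tr}\varphi(x)}|\le(\deg\varphi-1)\sqrt q$ for a polynomial $\varphi$ of odd degree. So every nontrivial character sums to $O(\sqrt q)$ over $\mathcal A$.

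Let $\Gamma$ consist of four points outside $\mathcal A$, and let $\mathcal B$ be the complement of $\mathcal A\cup\Gamma$. We claim that $\mathcal A+\mathcal B$ contains every $\xi\ne0$. Let $y\in\mathbb F_q$ be the first block of $\xi$.

- If $y=0$, then $\mathcal A+\xi$ misses $\mathcal A$.
- If $y\ne0$, the map $x\mapsto(x+y)^3+x^3$ is affine over $\mathbb F_2$, and its image is an affine hyperplane. Its first two bits are therefore not both constant, so $|\mathcal A\cap(\mathcal A+\xi)|\le q/2$.

In both cases $\mathcal A+\xi$ meets $\mathcal B$, since $q/2>4$.

*Step 2: the tensor.* For $g\in\mathbb F_2^h$ let $\chi_g(\xi)=(-1)^{g\cdot\xi}$. Identify $\Gamma$ with $I_t$, so that $\chi_g|_\Gamma$ becomes a vector $\chi_g^t\in\mathbb C^N$. In $\mathbb C^N\oplus(\mathbb C^{\mathcal A})^k$ and $\mathbb C^N\oplus(\mathbb C^{\mathcal B})^k$ put
$$u_{tg}=\chi_g^t\oplus\chi_g|_{\mathcal A},\qquad v_{tg}=Q^{-1}B_t\chi_g^t\oplus\chi_g|_{\mathcal B},$$
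the second summands lying in the $t$th copies. Since $\mathcal A,\mathcal B,\Gamma$ are disjoint, $\sum_gu_{tg}\otimes v_{tg}=B_t$. Set $r=kQ+1$ and $\delta=r^{-\lceil a_3\rceil}$, and define
$$A=\delta B_0\otimes e_0+\sum_{t,g}u_{tg}\otimes v_{tg}\otimes e_{tg}.$$
Padding the first two modes with zeros affects nothing below.

Suppose that a solution $s$ exists. Then $ss^\top=B_0+\sum c_tB_t$ with $c_t=\pm1$, and
$$A=\delta\,s\otimes s\otimes e_0+\sum_{t,g}u_{tg}\otimes v_{tg}\otimes(e_{tg}-\delta c_te_0).$$
After normalization the coherences are $O(q^{-1/2})$, $O(\sqrt q/Q)$ and at most $\delta$. Since $q\asymp Q^\rho$ and $r\lesssim Q^{1+2/K}$, this list is admissible when $K$ and $N$ are large.

*Step 3: nearly rank-one slices give solutions.* Suppose that all $2\times2$ minors of
$$M=B_0+\sum c_{tg}\,u_{tg}\otimes v_{tg}\tag{15}$$
have modulus at most $N^{-10}$. Put $\hat c_t(\xi)=\sum_gc_{tg}\chi_g(\xi)$ and $\omega_t=\max_{\xi\ne0}|\hat c_t(\xi)|$.

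The entry of $M$ at $x$ in the $t$th copy of $\mathcal A$ and $y$ in the $t'$th copy of $\mathcal B$ is $\hat c_t(x+y)$ if $t=t'$, and zero otherwise. By Step 1, $\omega_t\omega_{t'}\le N^{-10}$ for $t\ne t'$. Thus $\omega_t\le N^{-5}$, except possibly for one index $t_0$.

The leading $N\times N$ block of $M$ is $B_0+Q^{-1}\sum\hat c_t(0)B_t\in\mathcal M$, plus errors of size $O(\omega_t)$ supported on $I_t\times I_t$. For $i\notin I_{t_0}$ we get $M_{ii}=1+O(N^{-3})$, and row $i$ vanishes on the $t_0$th copy of $\mathcal B$. The minors through $M_{ii}$ then give $\omega_{t_0}\le2N^{-10}$.

So the leading block is entrywise within $O(N^{-3})$ of an element of $\mathcal M$. Its principal minors give $M_{ij}=\pm1+O(N^{-3})$. Let $s_i$ be the sign nearest to $M_{i1}$. The minors through $M_{11}$ give $M_{ij}=s_is_j+O(N^{-3})$. Hence $\sum_{\mathcal E}s_is_j=b+O(1/N)$, and $s$ is a solution.

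*Step 4: the gap.* Let $\mathcal L=(x_p\otimes y_p\otimes z_p)_{p\le r}$ with $x_p,y_p$ unit vectors. Unfold along the third mode:
$$A_{(3)}=ZP+E,$$
where $Z=[z_1,\dots,z_r]$ is square, $P$ has rows $x_p\otimes y_p$, and $\|E\|=\|A-\Sigma\mathcal L\|$.

The coefficients of a combination of slices can be read from its entries with polynomial loss. One reads first the $\hat c_t(\xi)$ for $\xi\ne0$, then the coefficient of $B_0$ from the diagonal, and then the $\hat c_t(0)$. So the least singular value of $A_{(3)}$ is at least $r^{-O(1)}$. If $\|E\|$ is less than half of it, then $Z$ is invertible and $\|Z^{-1}\|_{\rm op}\le r^{O(1)}$.

The column of $Z^{-1}$ indexed by $0$ has an entry of modulus at least $(\sqrt r\|\mathcal L\|)^{-1}$. Rescale the corresponding row of $Z^{-1}A_{(3)}=P+Z^{-1}E$. This gives a matrix of the form (15) whose minors are at most $(r+\|\mathcal L\|)^{O(1)}\|E\|$. If there is no solution $s$, Step 3 therefore implies
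$$\|A-\Sigma\mathcal L\|\ge(r+\|\mathcal L\|)^{-O(1)}.$$
In particular $\operatorname{rank}(A)>r$.

If $a_1+a_2+a_3>1$, admissible lists satisfy $\|\mathcal L\|\le2\|\Sigma\mathcal L\|$ by Gershgorin's theorem. An optimal list then has $\|\mathcal L\|\le4\|A\|\le r^{O(1)}$, which proves the last claim. ∎

In the tractable range, the constant factor cannot be brought arbitrarily close to one.

**Theorem 6.4.** *There is $\epsilon_1>0$ such that, for any choice of coherence bounds with $\beta\le\epsilon_1$, it is NP-hard to find an admissible list with $\|A-\Sigma\mathcal T\|\le(1+\epsilon_1)\eta(A)$.*

*Proof.* For some $\rho>0$, it is NP-hard to distinguish cubic graphs on $N$ vertices with independence number at least $r$ from those with independence number below $r-\rho N$ [23]. Let $x_i$ be the normalized edge-incidence vector of vertex $i$, and let $A=\sum_ix_i\otimes e_i\otimes e_i$. In the first case $\eta(A)^2\le N-r$.

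Suppose $\|A-\Sigma\mathcal T\|^2\le N-r+3\epsilon_1N$. Since $\|\Sigma\mathcal T\|^2\ge(1-\beta)\|\lambda\|^2$, we get
$$\sum_p|\langle A,u_p\otimes v_p\otimes w_p\rangle|^2\ge r-4\epsilon_1N.$$
The $p$th summand is at most $\max_i|\langle x_i,u_p\rangle|^2\le1$. So all but $O(\epsilon_1N)$ of the $u_p$ lie within $1/10$ of some $x_i$, up to phase. Equal or adjacent vertices have inner product at least $1/3>\mu_1+1/5$. These vertices thus form an independent set of size $r-O(\epsilon_1N)$, which excludes the second case when $\epsilon_1$ is small. ∎

## 7. Conclusion

Theorems 5.1, 6.3 and 6.4 classify problem (1) throughout the range of exponents where existence is guaranteed, except on one boundary.

**Corollary 7.1.** *Let $\mu_i=r^{-a_i}$ for rationals $0<a_1\le a_2\le a_3$ with $a_1+a_2+a_3>1$. Let $r$ be large and $l,m,n\ge r$.*

1. *If $a_1+a_2>1$, problem (1) can be solved within an absolute constant factor, to any prescribed accuracy, in randomized polynomial time. Some smaller constant factor is NP-hard.*
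2. *If $a_1+a_2<1$, it is NP-hard to solve within any factor.*

The algorithms also yield statements about identifiability alone.

**Corollary 7.2.** *Any two admissible lists satisfy*
$$d(\mathcal T,\mathcal T')\lesssim\|\Sigma\mathcal T-\Sigma\mathcal T'\|+\gamma^{1/6}(\|\mathcal T\|+\|\mathcal T'\|).$$
*If $\beta\le c$, then $d(\mathcal T,\mathcal T')$ and $\|\Sigma\mathcal T-\Sigma\mathcal T'\|$ agree up to absolute constant factors.*

*Proof.* Run Theorem 4.1, or Theorem 5.1, on $A=\Sigma\mathcal T$. With positive probability the guarantee holds for both lists. Apply the triangle inequality and let $\varepsilon\to0$. The reverse bound is Lemma 5.2. ∎

For an array with a common coherence $\mu$, these results describe three regimes.

- Up to a constant multiple of $\mu^{-2}$ sources, the array responses and waveforms are recovered in polynomial time, with total error proportional to the noise.
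- Between $\mu^{-2}$ and $\mu^{-5/2}$, exact uniqueness is lost and optimal fitting becomes NP-hard. The sources are still located in polynomial time, up to the noise and a small fraction of the total signal energy.
- Beyond $\mu^{-5/2}$, two entirely different sets of sources can produce identical measurements, although a best approximation continues to exist up to $\mu^{-3}$.

Two points remain open. We have not determined the complexity when $r\mu_1\mu_2$ lies between our constant $c$ and $r^{o(1)}$. We have also proved the condition on $\gamma$ to be sharp only for equal coherences.
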